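# Every Finite-Horizon POMDP Is Close to a POMDP-lite: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A POMDP-lite is a partially observable Markov decision process (POMDP) whose hidden variable evolves deterministically. It amounts to a set of Markov decision processes (MDPs) with a hidden index. This paper determines what that restriction costs in model size. Fix the action and observation sets, and let $m$ be the number of action–observation pairs. We show that every POMDP with $n$ hidden states and horizon $H$ is $\epsilon$-close in total variation, under all policies at once, to a set of $N$ MDPs with $S$ states each, where
$$N,S\le \mathrm{poly}(n,H,1/\epsilon)\,e^{\sqrt{H\ln n\ln m}}.$$
Belief MDPs, fully deterministic scenarios, and models with a constant hidden variable can all require size $e^{\Omega(H)}$. For fixed $\epsilon\le1/2$ and $\ln(nH)\ll\ln S\ll\min(n,H)$, we find the worst-case tradeoff between $\ln N$ and $\ln S$, including its leading constant, up to an additive $O(\ln H)$. These lower bounds are unconditional and use dynamics that depend on an observed clock. For an individual POMDP, $N$ need only be exponential in the information that a policy can gain.

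## I. INTRODUCTION

A robot's uncertainty has two sources: it does not know the initial state of the world, and the world keeps changing in ways that it cannot see. Chen, Frazzoli, Hsu, and Lee [1] proposed removing the second source. In their *POMDP-lite* model, the hidden variable is constant or changes deterministically, so the robot faces one unknown member of a set of MDPs. They argued through examples that the model is less restrictive than it looks. We ask how restrictive it is.

The Tiger problem illustrates the question. Its one-shot version is a POMDP-lite. Its repeated version is not, because the tiger is secretly placed again after every round. Over $H$ steps there are two standard remedies:

- *Enlarge the hidden parameter.* Draw all future tiger positions at the start. Each MDP is small, but there are exponentially many.
- *Enlarge the state.* Use the belief as the state of a single MDP. This is cheap for Tiger, but in general there are exponentially many reachable beliefs.

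Combining the two is much better than either. We cut time into blocks of length $L$ and track the belief exactly within each block, which takes about $m^L$ states. Between blocks, the hidden parameter tells the MDP how to collapse its belief. The robot can learn only about $\ln n$ nats per collapse, and we show that about $n^{H/L}$ parameter values then suffice for all policies. Balancing the two costs puts $\sqrt H$ in the exponent (Theorem 1).

Our central result, Theorem 3, is that a particle version of this construction is optimal in the worst case. For fixed alphabets and fixed $\epsilon\le1/2$, and for $\ln(nH)\ll\ln S\ll\min(n,H)$, the number of $S$-state MDPs required satisfies
$$\ln N=(1+o(1))\,\frac{H\ln m}{\ln S}\,\ln\frac{n}{\ln S}+O(\ln H).\tag{1}$$
The square-root growth lasts until $H\approx n^2$ and then slows (Theorem 4). It depends on the hidden variable being allowed to *change*: with a constant hidden variable, no number of hidden values avoids an exponential state space (Theorem 5).

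These results concern representation, and they do not make optimal planning easy. Section V gives a computational counterpart.

## II. RELATED WORK

Reducing a POMDP to one belief MDP is classical [2]. Grids make that MDP finite at a cost exponential in $n$ [3], and informative observations make it quasi-polynomial [4]. At the other extreme, PEGASUS [5] and DESPOT [6] move all randomness into sampled scenarios, with guarantees that depend on the complexity of the policy. DESPOT-$\alpha$ [7] keeps the observations random. Lim et al. [8] analyze weighted particles in terms of a worst-case likelihood ratio.

POMDP-lite is essentially the class of posterior-deterministic POMDPs, whose reachability values can be approximated [9]. Main and Randour [10] showed that random memory updates of finite controllers cannot always be replaced exactly by a random initial state and random outputs. To our knowledge, the cost of an approximate replacement has not been determined before.

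The closest quantitative result is due to Sharan et al. [11]. They predict an $n$-state hidden Markov model from its last $L$ outputs with average Kullback–Leibler (KL) error $(\ln n)/L$ per step. The same rate appears in (1). Their error accumulates with time, so their predictor need not approximate the law of a trajectory. We approximate that law under every policy, and our lower bound covers mixtures of arbitrary finite-state machines.

Several tools are borrowed. Lemma 1 is the unbiasedness of particle filters [12]. Lemma 2 is a version of soft covering [13]–[15] that is uniform over policies; see also [16]. Our main lower bound shows that a machine keeps exposing its index, an idea close to Stoeckl's lower bound for streaming algorithms with a random seed [17]. Lemma 4 uses the linear-independence argument of Zyablov and Pinsker [18].

## III. FROM POMDP TO POMDP-LITE

### A. Definition

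Let $A$ and $O$ be finite sets of actions and observations, with $|O|\ge2$ and $m=|A||O|$. A POMDP with horizon $H$ has a set $Z$ of $n\ge2$ hidden states, an initial belief $b_0$, and kernels $T_t(o,z'\mid z,a)$ for $t=1,\dots,H$. Dependence on $t$ amounts to an observed clock. Any other observed variable can be included in both $z$ and $o$.

For a history $h_t=(a_1,o_1,\dots,a_t,o_t)$, let $P(h_t)$ be the probability of its observations when its actions are played. We call any such product of conditional observation probabilities a *process*. Policies may be randomized and may use the whole history. Under a policy $\pi$, the history $h=h_H$ has law $P^\pi(h)=\pi(h)P(h)$, where $\pi(h)$ is the product of the action probabilities. The distance between two processes is
$$d(P,\hat P)=\sup_\pi \mathrm{TV}(P^\pi,\hat P^\pi).$$

**Definition 1.** An *$S$-state machine* has an initial state, emission probabilities $q_t(o\mid s,a)$, and deterministic updates $s'=f_t(s,a,o)$ on a set of at most $S$ states. An *$(N,S)$-model* is a mixture $\hat P=\sum_{i\le N}w_iP_i$ of $S$-state machines. It is *static* if all its machines have the same initial state and updates.

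Given $i$, the state can be computed from the history, so each machine is an MDP.

An $(N,S)$-model is a POMDP-lite in the sense of [1], with $NS$ hidden values. The observed state is $(t,a_t,o_t)$ and the hidden variable is $(i,s_{t-1})$. Together they determine $s_t$, and hence the next hidden value.

Conversely, take a POMDP-lite with hidden set $\Theta$ whose observed state $x\in X$ is updated from the actions and observations. It is a $(|\Theta|,|X||\Theta|)$-model. If its hidden variable is constant, it is a static $(|\Theta|,|X|)$-model.

### B. Approximate Transformation to a Set of MDPs

**Theorem 1.** *For every POMDP, integer $L\ge1$, and $\epsilon\in(0,1)$, there is an $(N,S)$-model within distance $\epsilon$ with*
$$S=n\,m^{L-1},\qquad N=\left\lceil 16\,n^{\lceil H/L\rceil}(H\ln|A|+2)/\epsilon^3\right\rceil .$$

With $L=\lceil\sqrt{H\ln n/\ln m}\,\rceil$, both $nm^{L-1}$ and $n^{\lceil H/L\rceil}$ are at most $n\,e^{\sqrt{H\ln n\ln m}}$. The theorem extends to discounting and to rewards that depend on the hidden state.

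**Corollary 1.** *Consider a POMDP with discount factor $\gamma$ and rewards $R(z,a)\in[0,1]$. Put $H=\lceil\ln(2/\epsilon)/(1-\gamma)\rceil$. There is a POMDP-lite with*
$$O(n^2H\epsilon^{-4}\ln m)\;e^{2\sqrt{H\ln n\ln m}}$$
*hidden values in which every policy has its original value up to $\epsilon/(1-\gamma)$.*

For an individual POMDP, the relevant quantity is the largest total information gain,
$$\mathcal I=\sup_\pi\sum_{t=1}^H I(z_{t-1};o_t\mid h_{t-1},a_t).$$
Each term is the expected KL divergence between the beliefs about $z_{t-1}$ after and before an observation. It is the KL analogue of the $L_1$ reward bonus in [1].

**Theorem 2.** *Every POMDP is within distance $\epsilon$ of an $(N,n)$-model with*
$$N=\left\lceil 8\,e^{2(\mathcal I+1)/\epsilon}(H\ln|A|+2)/\epsilon^2\right\rceil .$$
*Conversely, an $(N,S)$-model, viewed as a POMDP with hidden state $(i,s)$, has $\mathcal I\le\ln N$.*

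Thus hidden dynamics may be random without making a POMDP far from a small POMDP-lite, provided that the robot can learn little about them.

### C. Algorithm

The construction has two parameters: a block length $L$ and a number of particles $K$. There are $k=\lceil H/L\rceil$ blocks. A *scenario* $\omega$ consists of $K$ independent uniform numbers for each block.

> **Algorithm 1.** Draw scenarios $\omega_1,\dots,\omega_N$ independently and return the uniform mixture $\hat P$ of the machines $P_{\omega_i}$. The machine $P_\omega$ starts with $b\leftarrow b_0$ and does the following at each step $t$.
>
> 1. If a block begins, turn its $K$ numbers into $K$ samples from $b$ by inverse transform. Replace $b$ by their empirical distribution.
> 2. On action $a$, emit $o$ with probability $\sum_{z,z'}b(z)T_t(o,z'\mid z,a)$.
> 3. Update $b$ by Bayes' rule, or arbitrarily if $o$ has probability zero.

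For fixed $\omega$, all updates are deterministic. The state is the latest empirical distribution together with the history since the block began. The number of states is therefore at most
$$\binom{n+K-1}{K}m^{L-1}.\tag{2}$$

## IV. ANALYSIS

We first state the optimality results and then prove Theorems 1–5. The lemmas and Corollary 1 are proved in the appendix.

### A. Model Size

In the asymptotic statements, $A$, $O$, and $\epsilon\in(0,1/2]$ are fixed, $H\to\infty$, and $n$ and $S$ may depend on $H$.

**Definition 2.** Let $N^*(n,H,S)$ be the least $N$, possibly infinite, such that every POMDP with $n$ hidden states and horizon $H$ is within distance $\epsilon$ of an $(N,S)$-model. Let $W^*(n,H)$ be the least $W$ with $N^*(n,H,W)\le W$.

**Theorem 3.** *If $\ln(nH)=o(\ln S)$ and $\ln S=o(\min(n,H))$, then*
$$\ln N^*(n,H,S)=(1+o(1))\,\frac{H\ln m}{\ln S}\,\ln\frac n{\ln S}+O(\ln H).$$

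**Theorem 4.**

*(a) If $n/\sqrt H\to\infty$ and $\ln n=o(H)$, then*
$$\ln W^*=(1+o(1))\sqrt{H\,\ln m\,\ln(n/\sqrt H)} .$$

*(b) If $2\le n=O(\sqrt H)$, then $\ln W^*=\Theta\big(n\ln(2+H/n^2)\big)$.*

The reduction in [1] makes a changing hidden variable constant by storing the history in the observed state. The next theorem shows that an exponential cost is unavoidable, even for an approximate reduction.

**Theorem 5.** *Let $|A|\ge2$. There is a POMDP-lite with $O(H)$ hidden values and an observed clock such that every static $(N,S)$-model at distance less than $1/5$ from it has $S\ge|A|^H/\mathrm{poly}(H)$, whatever $N$ is.*

A single machine is static, so Theorem 5 also applies to belief MDPs. Fully deterministic scenarios fail for a simpler reason: approximating uniformly random observations takes at least $(1-\epsilon)|O|^H$ of them.

### B. Proof of Theorems 1 and 2

The mixture over *all* scenarios is exact. Let $b_t^\omega$ be the belief of $P_\omega$ after $h_t$, and let $P(h_t,z)$ be the joint probability of the observations and of $z_t=z$.

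**Lemma 1 (Exactness).** *For all $h_t$ and $z$, $\mathbb E_\omega[P_\omega(h_t)\,b_t^\omega(z)]=P(h_t,z)$. In particular, $\mathbb E_\omega P_\omega=P$.*

The number of scenarios to keep depends on how much the history reveals about $\omega$. Put $\ell(\omega,h)=P_\omega(h)/P(h)$. Write $\Pr^\pi$ and $\mathbb E^\pi$ for the experiment that draws $\omega$ and runs $\pi$ against $P_\omega$.

**Lemma 2 (Sampling).** *Let $P=\mathbb E_\omega P_\omega$ be any mixture of processes, and let $\hat P$ average $N$ independent draws. Fix $M\ge1$. With probability at least $1-\delta$, all policies satisfy*
$$\mathrm{TV}(P^\pi,\hat P^\pi)\le{\Pr}^\pi(\ell>M)+\sqrt{\frac{2M\,(H\ln|A|+\ln(2/\delta))}{N}} .$$
*Conversely, each policy satisfies $\mathbb E\,\mathrm{TV}(P^\pi,\hat P^\pi)\ge\Pr^\pi(\ell>M)-N/M$.*

The sampling term does not involve the number of states, the number of observations, or the size of the policy. Taking $\delta=1/2$ gives the form that we use. If $\Pr^\pi(\ell>M)\le\epsilon/2$ for all $\pi$, then distance $\epsilon$ is achieved by some sample of size
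$$N=\left\lceil 8M(H\ln|A|+2)/\epsilon^2\right\rceil.\tag{3}$$

**Lemma 3 (Leakage).** *In Algorithm 1, put $g=1+(n-1)/K$. Every policy has $\mathbb E^\pi\ln\ell\le k\ln g$. Moreover, for $\eta\in(0,1)$, we have $\Pr^\pi(\ell>M)\le\eta$ in each of these cases:*

- *(a) $K=1$ and $M=n^k/\eta$;*
- *(b) $M=(g/\eta)^k$;*
- *(c) $\ln M\ge(1+\mathbb E^\pi\ln\ell)/\eta$.*

*Proof of Theorem 1.* Take $K=1$ and $\eta=\epsilon/2$, and combine (2), (3), and Lemma 3(a). ∎

*Proof of Theorem 2.* Take $K=L=1$. The machine holds one hidden state $z$, emits $o$ with probability $T_t(o\mid z,a)$, and uses $\omega$ to draw $z'$ given $(z,a,o)$. Under $\Pr^\pi$, its states and history have the same joint law as in the POMDP. Hence
$$\mathbb E^\pi\ln\ell=\sum_t\mathbb E^\pi\ln\frac{T_t(o_t\mid z_{t-1},a_t)}{P(o_t\mid h_{t-1},a_t)}\le\mathcal I .$$
Now apply (3) and Lemma 3(c) with $\eta=\epsilon/2$.

For the converse, $s_{t-1}$ is a function of $(i,h_{t-1})$, and $a_t$ is independent of $i$ given $h_{t-1}$. By the chain rule, the sum defining $\mathcal I$ equals $I(i;h)\le\ln N$. ∎

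### C. Proof of Theorems 3–5

The main hard instance secretly chooses one of many parity functions and evaluates it on a long public word. It then announces the function and its value. A machine that cannot store the word knows only a few of the parities. It must either risk a false announcement or choose among those few, and the second option exposes its index.

**Lemma 4 (Parities).** *Let $|\Sigma|\ge2$, $J\le n/2$, and let $D\ge64L\ln|\Sigma|$ be an integer. There are maps $\tau_{r,t}:\Sigma\to\{\pm1\}$ such that the functions*
$$\chi_r(y)=\prod_{t=1}^L\tau_{r,t}(y_t),\qquad r=1,\dots,J,$$
*have the following property. For every distribution $\nu$ on $\Sigma^L$ with all atoms at most $n^{-48}$, fewer than $D$ indices satisfy $|\mathbb E_\nu\chi_r|\ge1/2$.*

We call these indices *known* under $\nu$. For any other index, each value of $\chi_r$ has $\nu$-probability at most $3/4$.

From now on, let $J=\lfloor n/2\rfloor$ and $c=\lceil\log_{|O|}n\rceil$. A pair $(r,v)$, with $r\le J$ and $v$ binary, can be announced with $c$ observations.

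**Lemma 5 (Many hidden states).** *Put $L=\lceil\log_m(10HSn^{49})\rceil$, $D=\lceil64L\ln m\rceil$, and $k=\lfloor H/(L+c)\rfloor$. If $k\ge8$, then*
$$\ln N^*(n,H,S)\ge(k-8)\ln(J/D)-(k+2)\ln2 .$$

**Lemma 6 (Few hidden states).** *Let $d\ge8$ be an integer with $H\ge n^216^d$ and $S\le2^{dJ/4}$. Then $\ln N^*(n,H,S)\ge nd/4$.*

*Proof of Theorem 3.* Put $\lambda=\ln(n/\ln S)$. The hypotheses give $\lambda\to\infty$ and $\lambda=o(\ln S)$.

For the upper bound, take $K=\lceil(\ln S)/\lambda^2\rceil$. Then $1\le n/K\le\lambda^2e^\lambda$ for large $H$, so
$$\ln\binom{n+K-1}{K}\le K\ln\frac{2en}{K}\le\Big(\frac{\ln S}{\lambda^2}+1\Big)(\lambda+2\ln\lambda+2)=o(\ln S).$$
By (2), $S$ states allow $L=(1-o(1))\ln S/\ln m$. This gives $k=(1+o(1))H\ln m/\ln S$. Also $\ln(2g/\epsilon)\le(1+o(1))\lambda$. Lemma 3(b) and (3) yield
$$\ln N^*\le(1+o(1))\,k\lambda+O(\ln H).$$

For the lower bound, the parameters of Lemma 5 satisfy $L+c=(1+o(1))\ln S/\ln m$ and $D=\Theta(\ln S)$. Thus $k=(1+o(1))H\ln m/\ln S\to\infty$ and $\ln(J/D)=\lambda-O(1)$. The lemma gives $\ln N^*\ge(1-o(1))k\lambda$. ∎

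*Proof of Theorem 4.* (a) Let $u$ be the square root in the statement, and take $S=\lceil e^{\alpha u}\rceil$ for a constant $\alpha>0$. The hypotheses of Theorem 3 hold, and $\ln(n/\ln S)\sim\ln(n/\sqrt H)$. Hence $\ln N^*=(1+o(1))u/\alpha$. For large $H$, we get $N^*\le S$ if $\alpha>1$ and $N^*>S$ if $\alpha<1$. Since $N^*$ is nonincreasing in $S$, the claim follows.

(b) Put $u=2+H/n^2$. For the upper bound, take $L=n$ and $K=n\lceil u\rceil$. By (2),
$$\ln S\le n\ln\big(e(1+\lceil u\rceil)\big)+n\ln m=O(n\ln u).$$
Also $k\ln g\le(H/n+1)/u\le n+1$. Lemma 3(c) and (3) give $\ln N=O(n+\ln H)=O(n\ln u)$.

For the lower bound, suppose first that $H\ge2^{32}n^2$. Lemma 6 with $d=\lfloor\frac14\log_2(H/n^2)\rfloor$ gives $W^*>2^{dJ/4}$, as required.

Otherwise $n=\Theta(\sqrt H)$, and we apply Lemma 5 with $S=\lceil e^{n/2000}\rceil$. For large $H$ we have $J/D\ge8$ and $k=\Theta(n)$. Hence $\ln N^*\ge(2k-26)\ln2$, and so $\ln W^*\ge\min(\ln S,\ln N^*)=\Omega(n)$. ∎

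*Proof of Theorem 5.* Put $D=\lceil64H\ln|A|\rceil$, $J=40D$, $n=2J$, and $L=H-c$. Take the functions of Lemma 4 for $\Sigma=A$.

The hidden variable is $(r,v)$, with $r$ uniform and $v=1$ initially. In each of the first $L$ steps, the model emits a fixed symbol and multiplies $v$ by $\tau_{r,t}(a_t)$. It then announces $(r,v)$. The hidden dynamics are deterministic.

Consider a static model with $S\le|A|^L/(40n^{48})$, and play uniformly random actions. For $y\in A^L$, let $\sigma(y)$ be the state after the actions $y$ and the fixed observations. This state is the same for all machines. Call a state *rare* if it has fewer than $n^{48}$ preimages. Then $\sigma(y)$ is rare with probability at most $1/40$. For any other state, define its known indices using the uniform distribution on its preimage.

Let $E$ be the event that all of the following hold:

- the first $L$ observations are the fixed symbol;
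- $\sigma(y)$ is not rare;
- the announcement is $(r,\chi_r(y))$ for an index $r$ not known at $\sigma(y)$.

In the true model, $E$ has probability at least $1-1/40-D/J=19/20$.

For a machine, bound the probability of the fixed observations given $y$ by one. Its announcement then depends on $y$ only through $\sigma(y)$. Averaging over each preimage shows that $E$ has probability at most $3/4$, and the same holds for any mixture. The distance is therefore at least $1/5$.

Finally, $|A|^L/(40n^{48})=|A|^H/\mathrm{poly}(H)$, because $n=O(H)$ and $c=O(\ln H)$. ∎

## V. A CONSEQUENCE FOR PLANNING

The square root also appears in the tradeoff between running time and solution quality. The arguments here are short adaptations of known ones: periodic revelation of the state [19], and satisfiability reductions for POMDPs [20].

**Theorem 6.** *Fix $A$ and $O$, and consider POMDPs with nonnegative rewards and optimal total value $V^*$.*

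*(a) For every $L$, one can compute in $m^L\,\mathrm{poly}(n,H)$ arithmetic operations a number $U\ge V^*$ and a policy of value at least $n^{-\lceil H/L\rceil}U$. In particular, the time and the approximation factor can both be $\mathrm{poly}(n,H)\,e^{\sqrt{H\ln n\ln m}}$.*

*(b) Assume the exponential time hypothesis (ETH) and $|A|\ge2$. For some constant $\kappa$, no algorithm running in time $\exp(\sqrt H/\ln^\kappa H)$ approximates $V^*$ within a factor $e^{o(\sqrt H)}$, even if $n=O(\sqrt H)$.*

*Proof.* (a) Reveal the hidden state at the start of each block. This can only increase the optimal value. It leaves an MDP whose state is the last revealed state and the history since then. Solve this MDP by backward induction, and let $U$ be its value.

In the POMDP, follow the MDP's optimal policy with each revelation replaced by a uniform guess. Every trajectory of states, actions, and observations keeps at least an $n^{-\lceil H/L\rceil}$ fraction of its probability. The claim follows because rewards are nonnegative.

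(b) We use the following consequence of ETH, the sparsification lemma [21], and Dinur's quasi-linear PCP [22]. There are constants $\eta,\kappa'>0$ such that, for 3-CNF formulas with $u$ variables and at most $u$ clauses, time $\exp(u/\ln^{\kappa'}u)$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates an $\eta$ fraction of the clauses.

Build a POMDP with a constant observation and $u$ rounds. Each round secretly draws a uniform clause, and the robot writes an assignment in $u$ steps. The hidden state records the clause and whether it is satisfied so far. An unsatisfied clause leads to an absorbing failure state, and a last step pays $1$ outside that state.

Then $n\le2u+1$ and $H=u^2+1$. The value is $1$ in the first case and at most $(1-\eta)^u$ in the second. ∎

For example, suppose a task can be reset and some policy completes it in $H$ steps with probability $1/2$. By repeating the policy from (a), a robot completes it with expected computation and number of attempts both at most $\mathrm{poly}(n,H)\,e^{\sqrt{H\ln n\ln m}}$.

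## VI. CONCLUSION

Over a finite or discounted horizon, POMDP-lite approximates every finite POMDP under all policies. The cost is exponential only in the square root of the horizon, for given $\ln n$ and fixed alphabets. In its stated range, equation (1) gives the worst-case rate at which hidden values can be exchanged for MDP states. The saving requires a hidden variable that changes deterministically.

Two questions remain open here. One is the cost of exact equivalence over a finite horizon. The other is whether a nearly smallest model for a given POMDP can be found efficiently.

## TECHNICAL PROOFS

### A. Proof of Lemma 1

Fix the history and follow the vector $P_\omega(h_t)\,b_t^\omega$, which starts at $b_0$. An emission followed by a Bayes update multiplies it by the matrix $T_t(o_t,\cdot\mid\cdot,a_t)$. Resampling preserves its conditional expectation, because each block uses fresh numbers and the empirical distribution is unbiased. Its expectation therefore obeys the same recursion as $P(h_t,\cdot)$. ∎

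### B. Proof of Lemma 2

For $h$ with $P(h)>0$, let $X_i(h)=\ell(\omega_i,h)\,\mathbf 1[\ell(\omega_i,h)\le M]$. Its mean $\mu(h)$ is at most $1$, and its second moment is at most $M$. Put
$$G(h)=\Big(\mu(h)-\frac1N\sum_iX_i(h)\Big)_+ .$$
Since $\hat P(h)/P(h)\ge\frac1N\sum_iX_i(h)$,
$$\mathrm{TV}(P^\pi,\hat P^\pi)=\sum_hP^\pi(h)\Big(1-\frac{\hat P(h)}{P(h)}\Big)_+\le\sum_hP^\pi(h)(1-\mu(h))+\sum_hP^\pi(h)G(h).$$
The first sum on the right equals $\Pr^\pi(\ell>M)$.

For the second sum, fix $\alpha>0$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$, together with independence, gives
$$\mathbb E\,e^{\alpha G(h)}\le1+e^{\alpha^2M/(2N)}\le2e^{\alpha^2M/(2N)}.$$
Let $\pi_0$ play uniformly random actions. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_hP^{\pi_0}(h)\,e^{\alpha G(h)}\le\frac2\delta\,e^{\alpha^2M/(2N)}.$$
Every policy has $P^\pi\le|A|^HP^{\pi_0}$. On the event above, Jensen's inequality therefore gives, for all $\pi$,
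$$\sum_hP^\pi(h)G(h)\le\frac{H\ln|A|+\ln(2/\delta)}{\alpha}+\frac{\alpha M}{2N}.$$
Choosing $\alpha$ to minimize the right side proves the upper bound.

For the converse, let $E$ be the set of histories with $\ell(\omega_i,h)>M$ for some $i$. Then $P^\pi(E)\le\sum_i\sum_hP^\pi_{\omega_i}(h)/M=N/M$, while $\mathbb E\,\hat P^\pi(E)\ge\Pr^\pi(\ell>M)$. ∎

### C. Proof of Lemma 3

(a) Let $Q$ be the POMDP modified to reset its hidden state uniformly at the start of every block. When $K=1$, each block of $P_\omega$ starts from a single state, so $P_\omega(h)\le n^kQ(h)$. Hence
$$\mathbb E^\pi\ell=\sum_h\pi(h)\,\frac{\mathbb E_\omega[P_\omega(h)^2]}{P(h)}\le n^k\sum_h\pi(h)Q(h)=n^k.$$
Markov's inequality gives (a).

(b) Let $\beta_j$ and $\hat\beta_j$ be the beliefs just before and after resampling in block $j$. Let $F_j(\beta)$ be the probability, in the original POMDP, of the observations in blocks $j,\dots,k$, given their actions and the starting belief $\beta$. It is linear in $\beta$. Put $F_{k+1}=1$.

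By Bayes' rule, $F_j(\hat\beta_j)$ equals the machine's probability for block $j$ times $F_{j+1}(\beta_{j+1})$. Since $F_1(\beta_1)=P(h)$, the product telescopes:
$$\ell=\prod_{j=1}^k\xi_j,\qquad\xi_j=\frac{F_j(\hat\beta_j)}{F_j(\beta_j)} .$$

Condition on the history before block $j$ and on the scenario's numbers for blocks $1,\dots,j$. The later numbers are still independent and uniform. By the argument of Lemma 1, the remaining history has the law of the original POMDP started from $\hat\beta_j$. The support of $\hat\beta_j$ lies in that of $\beta_j$, so $\xi_j$ is well defined almost surely.

Summing over the support of $\beta_j$, the Cauchy–Schwarz inequality gives
$$\frac{F_j(\hat\beta_j)^2}{F_j(\beta_j)}\le\sum_z\frac{\hat\beta_j(z)^2}{\beta_j(z)}\,F_j(\delta_z).$$
Multiply by the remaining action probabilities and sum over the remaining histories. This bounds the conditional mean of $\xi_j$ by $\sum_z\hat\beta_j(z)^2/\beta_j(z)$. Averaging over the $K$ samples gives
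$$\mathbb E^\pi\xi_j\le\mathbb E^\pi\sum_{z:\,\beta_j(z)>0}\Big(\beta_j(z)+\frac{1-\beta_j(z)}K\Big)\le g.$$

Jensen's inequality now gives $\mathbb E^\pi\ln\ell\le k\ln g$. Also $\ell^{1/k}\le\frac1k\sum_j\xi_j$, so $\mathbb E^\pi\ell^{1/k}\le g$. Markov's inequality gives (b).

(c) By the definition of $\ell$, we have $\Pr^\pi(\ell<e^{-y})\le e^{-y}$. Thus $\mathbb E^\pi(\ln\ell)_+\le\mathbb E^\pi\ln\ell+1$, and Markov's inequality applies again. ∎

### D. Proof of Corollary 1

Take $K=1$ and $L=\lceil\sqrt{H\ln n/\ln m}\,\rceil$. Give a machine with belief $b$ the reward $\sum_zb(z)R(z,a)$ during the first $H$ steps, and zero afterwards. Truncation changes a value by at most $\epsilon/(2(1-\gamma))$.

For the analysis, append one step in which $P_\omega$ emits a bit $B$. Its mean is $1-\gamma$ times the machine's discounted reward along $h$. By Lemma 1, $\Pr(B=1)$ in the full mixture is $1-\gamma$ times the policy's truncated value in the POMDP. In the sampled mixture, it is $1-\gamma$ times the policy's value there.

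The extended likelihood ratio is at most $\ell/P(B\mid h)$, and $\Pr^\pi(P(B\mid h)<\eta)\le2\eta$. By Lemma 3(a), the ratio exceeds $n^k/\eta^2$ with probability at most $3\eta$.

Take $\eta=\epsilon/12$. Lemma 2 makes the extended processes $\epsilon/2$-close with $N=O(n^kH\epsilon^{-4}\ln m)$. Multiplying by $S=nm^{L-1}$ gives the stated size. ∎

### E. Proof of Lemma 4

Choose all signs $\tau_{r,t}(\cdot)$ independently and uniformly. Identify each word $y$ with the indicator vector of $\{(t,y_t):t\le L\}$ over $\mathbb F_2$. Put $u=\lfloor64\ln n\rfloor+1$.

Fix $D$ distinct indices $r$, signs $\zeta_r$, and $u$ linearly independent words $y^1,\dots,y^u$. The $uD$ values $\zeta_r\chi_r(y^j)$ are independent uniform signs. By Hoeffding's inequality, their average is at least $1/4$ with probability at most $e^{-uD/32}$.

There are at most $n^D|\Sigma|^{Lu}<e^{uD/32}$ such choices. We may therefore fix the maps $\tau$ so that all these averages are below $1/4$.

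Suppose that $D$ indices are known under some admissible $\nu$. With suitable signs, $F=\frac1D\sum_r\zeta_r\chi_r$ satisfies $\mathbb E_\nu F\ge1/2$ and $F\le1$. So $F\ge1/4$ on a set of $\nu$-mass at least $1/3$. That set has at least $n^{48}/3>n^{45}\ge2^{u-1}$ words, and hence contains $u$ linearly independent ones. This contradicts the choice of $\tau$. ∎

### F. Proof of Lemma 5

*The instance.* Take the functions of Lemma 4 for $\Sigma=A\times O$. The POMDP has $k$ blocks of length $L+c$ and emits a fixed symbol afterwards.

Each block starts in the hidden state $(r,1)$, with a fresh uniform $r\le J$. For $L$ steps, the POMDP emits a uniform observation and multiplies the second coordinate by $\tau_{r,t}(a,o)$. It then announces its state.

Let $y\in\Sigma^L$ consist of the first $L$ action–observation pairs of a block. The block is *valid* if its announcement is $(r,\chi_r(y))$ for some $r$. We play uniformly random actions. In the POMDP, every block is valid, and $(y,r)$ is uniform and independent of the past.

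*One block of one machine.* Fix a machine, a block, and the machine's state at the start of that block. Let $q$ be the resulting law of the block, and let $\sigma(y)$ be the state after $y$.

Call $y$ *heavy* if $q(y)>Jm^{-L}$, and *light* otherwise. Call a state $\sigma$ *rare* if
$$q(y\text{ is light and }\sigma(y)=\sigma)<n^{49}m^{-L}.$$
For any other state, let $\nu_\sigma$ be the law of $y$ under $q$ given that $y$ is light and $\sigma(y)=\sigma$. Its atoms are at most $n^{-48}$, so Lemma 4 applies.

We divide the outcomes of the block into three classes:

- *Exposing:* either $y$ is heavy, or $y$ is light, $\sigma(y)$ is not rare, and the announced index is known under $\nu_{\sigma(y)}$.
- *Exceptional:* $y$ is light and $\sigma(y)$ is rare.
- *Risky:* all other outcomes.

In the POMDP, $y$ is heavy with probability at most $1/J$, and $r$ is uniform given $y$. Hence
$$P(\text{exposing}\mid\text{past})\le\frac1J+\frac{D-1}J=\frac DJ.\tag{4}$$

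Under $q$, the announcement is independent of $y$ given $\sigma(y)$. Conditional on a risky outcome, its state $\sigma$, and its announcement, $y$ therefore has law $\nu_\sigma$. The announcement is either malformed or uses an index that is not known. Together with the choice of $L$, this gives
$$q(\text{valid and risky})\le\tfrac34\,q(\text{risky}),\qquad q(\text{exceptional})\le Sn^{49}m^{-L}\le\frac1{10H}.\tag{5}$$

*All blocks and all machines.* Consider an $(N,S)$-model within distance $1/2$. Since updates are deterministic, each machine classifies every block of any history. Let $E$ be the event that some block is invalid, or that some machine classifies at least $k-8$ blocks as exposing.

In the POMDP, apply (4) and take a union bound over machines and over sets of $k-8$ blocks. This gives
$$P(E)\le N\,2^k(D/J)^{k-8}.$$

Now let machine $i$ generate the history, and use its own classification. By (5), the quantity
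$$\mathbf 1[\text{all blocks so far are valid}]\cdot(4/3)^{\#\text{risky blocks so far}}$$
is a supermartingale starting at $1$. So the probability that all blocks are valid and at least eight are risky is at most $(3/4)^8<0.11$. The probability of any exceptional block is at most $0.1$. Outside these two events, $E$ occurs.

Thus $\hat P(E)\ge3/4$, which forces $P(E)\ge1/4$. Taking logarithms proves the lemma. ∎

### G. Proof of Lemma 6

*The instance.* Actions have no effect, and we play a fixed action. Each block starts in the hidden state $(r,v)=(r,0)$, with a fresh uniform $r\le J$.

Using two observation symbols, the POMDP emits $J$ groups of $d$ uniform bits, forming a word $y$. During group $r$, each emitted bit overwrites $v$ with probability $1/2$. The POMDP then announces $(r,v)$. Given $(y,r)$, the probability that $v=1$ is
$$p_r(y)=\sum_{j=1}^d y_{r,j}\,2^{j-d-1}.$$
The numbers $p_1(y),\dots,p_J(y)$ are independent and uniform on the multiples of $2^{-d}$ in $[0,1)$.

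A block has length $Jd+c\le nd$, so the horizon holds $k\ge n16^d/(2d)$ independent blocks. Any remaining steps emit a fixed symbol.

*One block of one machine.* Fix a machine, a block, and a starting state. Let $p$ and $q$ be the laws of the block in the POMDP and in the machine, and put $\Delta=\mathrm{TV}(p,q)$. Let $\sigma(y)$ be the state after $y$, and let $q_\sigma$ be the law of the announcement from state $\sigma$.

Define $q'$ by drawing $y$ uniformly and then announcing according to $q_{\sigma(y)}$. The laws $q$ and $q'$ differ only in the marginal of $y$, so $\mathrm{TV}(q,q')\le\Delta$. Therefore
$$2\Delta\ge\mathrm{TV}(p,q')\ge\frac1{2J}\,\mathbb E_y\sum_r\big|p_r(y)-J\,q_{\sigma(y)}(r,1)\big|.$$

For each $\sigma$ and $r$, at most one grid value is at distance less than $2^{-d-1}$ from $Jq_\sigma(r,1)$. The probability that some state is this close in at least $J/2$ coordinates is at most
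$$S\,2^J\,2^{-dJ/2}\le2^{J-dJ/4}\le\tfrac12 .$$
Hence $2\Delta\ge\frac1{2J}\cdot\frac12\cdot\frac J2\cdot2^{-d-1}$, that is, $\Delta\ge2^{-d-5}$.

*All blocks and all machines.* Write $\mathrm{BC}(p,q)=\sum\sqrt{pq}$. We use the standard inequalities $1-\mathrm{TV}\le\mathrm{BC}\le e^{-\mathrm{TV}^2/2}$.

The bound on $\Delta$ holds from every starting state. Summing out the blocks from last to first gives $\mathrm{BC}(P,P_i)\le\exp(-k4^{-d-5}/2)$ for every machine $i$. An $(N,S)$-model within distance $1/2$ therefore satisfies
$$\tfrac12\le\mathrm{BC}(P,\hat P)\le\sum_i\sqrt{w_i}\,\mathrm{BC}(P,P_i)\le\sqrt N\,\exp(-k4^{-d-5}/2).$$
Since $4^{d-5}\ge d^2$ for $d\ge8$, we conclude that
$$\ln N\ge\frac{n\,4^{d-5}}{2d}-\ln4\ge\frac{nd}2-\ln4\ge\frac{nd}4 .\qquad ∎$$
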